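# THE STRICT DERIVATIVE CRITERION FOR STRONG REGULARITY WITHOUT CONVEX VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous mapping of $\mathbb R^n$ into itself is strongly regular exactly when its strict graphical derivative has trivial kernel, and this criterion is known to extend to convex-valued mappings. Here it is determined in which dimensions convexity can be dropped. For a continuous mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ with nonempty compact values, the criterion, applied at all points of $F(\bar x)$, remains valid if $n\le2$, or if the values near $\bar x$ are finite. For every $n\ge3$ it fails. A continuous compact-valued mapping is constructed, within $\varepsilon$ of the identity, whose inverse is single-valued and $(1+\varepsilon)$-Lipschitz on its range, although that range has topological dimension one. This mapping satisfies the kernel condition at every point of its graph and is metrically regular at none.

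**Key Words.** Strong regularity, strict graphical derivatives, invariance of domain, open mappings, dimension raising.

**AMS Subject Classification.** 49J53, 54C60, 54C10, 26B10.

## 1 Introduction

Strong regularity of a generalized equation $F(x)\ni y$ combines two requirements. Solutions must obey a Lipschitz estimate

$$\|x-x'\|\le\kappa\|y-y'\|\quad\text{for } y\in F(x),\ y'\in F(x'),\tag{1.1}$$

near the reference pair, and they must exist for all nearby data. The estimate is equivalent to triviality of the kernel of the strict graphical derivative. For a continuous single-valued mapping of $\mathbb R^n$ into itself, existence then follows from Brouwer's theorem on invariance of domain. This is Kummer's inverse function theorem [8].

Dontchev and Rockafellar [3, Theorem 4.7], following [11, Theorem 9.54], give a set-valued version under assumptions of continuity and convex-valuedness. They point out that convexity was missing from the original formulation and had to be added as a correction. (Equality of the two dimensions must also be assumed, as $x\mapsto(x,0)$ shows.) Later criteria for general mappings supplement the kernel condition with a hypothesis that already includes solvability, such as inner semicontinuity of $F^{-1}$ or metric regularity; see [4, Section 4D] and, for a recent account, [6, Section 2.2].

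Convexity is a severe restriction here. As will be seen in Section 2, together with continuity and (1.1) it forces the values to be singletons. Even the complex square root is excluded. We therefore ask whether continuity and compactness of the values are enough.

They are enough in dimensions one and two, if the kernel condition holds throughout the value $F(\bar x)$. The same is true in every dimension for finite-valued mappings. Our main result is that for $n\ge3$ they are not enough. A continuous compact-valued mapping on all of $\mathbb R^n$ can satisfy (1.1) globally, with $\kappa$ arbitrarily near 1, and have a range of topological dimension one. No smaller dimension is possible, and the failure survives all perturbations with Lipschitz constant less than $1/\kappa$.

The inverse of this mapping is an open Lipschitz mapping of a closed one-dimensional subset of $\mathbb R^n$ onto $\mathbb R^n$. Open mappings that raise dimension are classical, and the closest earlier work is that of Anderson [2], Wilson [16] and Walsh [14]. The difficulty added by (1.1) is that almost every fiber must be finite. Wilson's mappings of the Menger curve, for instance, have only uncountable fibers, so no embedding of the curve in $\mathbb R^n$ makes such a mapping onto an $n$-cube Lipschitz. We know of no earlier Lipschitz example with equal ambient and target dimensions.

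Several ideas are borrowed. Obtaining openness by successive approximation is the method of [14], [16]. The branching tubes in Lemma 6.1, and the use of Moore's triod theorem in the plane, follow ideas of Alberti, Bianchini and Crippa [1]. Lemma 5.1 uses corrugations in the spirit of Kuiper [7] to produce large critical sets of the kind discovered by Whitney [15].

After some background, we treat the positive cases in Section 3. Section 4 derives the counterexample from a refinement statement, which is proved in Sections 5 and 6.

## 2 Background in Strict Derivatives

Norms are Euclidean unless otherwise indicated, $\mathbb B$ is the closed unit ball, and $\mathbb B_r(y)=y+r\mathbb B$. We write $\operatorname{Lip}s$ for the global Lipschitz constant of $s$ and $\operatorname{lip}s(y)$ for its local modulus. Smooth means $C^\infty$, and PL means piecewise linear.

**Definition 2.1** (strong regularity). *A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is strongly regular at $\bar x$ for $\bar y\in F(\bar x)$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that $y\mapsto F^{-1}(y)\cap U$ is single-valued and Lipschitz continuous on $V$.*

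The graph of the strict derivative $D_*F(\bar x|\bar y)$ consists of the limits of quotients $(x'-x,y'-y)/\tau$, where $\tau\searrow0$ and the pairs $(x,y),(x',y')\in\operatorname{gph}F$ tend to $(\bar x,\bar y)$. The *kernel condition* is

$$D_*F(\bar x|\bar y)^{-1}(0)=\{0\}.\tag{2.1}$$

Taking $\tau=\|x'-x\|$ shows that (2.1) holds if and only if (1.1) holds near $(\bar x,\bar y)$ for some $\kappa$. In particular, it is necessary for strong regularity.

We call $F$ *continuous compact-valued* if its values are nonempty and compact and vary continuously in the Pompeiu–Hausdorff distance. A mapping defined on $D\subset\mathbb R^n$ is *open* if it carries relatively open subsets of $D$ to open sets.

**Lemma 2.2** (reduction to open mappings). *Let $F$ be continuous compact-valued near $\bar x$, and let (2.1) hold for every $\bar y\in F(\bar x)$. For a sufficiently small open cube $U$ about $\bar x$, the set $D=F(U)$ is bounded and locally compact, and the inverse $s:D\to U$ of $F|_U$ is single-valued, Lipschitz, proper and open.*

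**Proof.** Cover $F(\bar x)$ by finitely many neighborhoods furnished by (2.1). By continuity there are $r,\kappa>0$ such that (1.1) holds whenever $x,x'$ are near $\bar x$ and $\|y-y'\|\le r$. It holds for the remaining pairs as well if $\operatorname{diam}U\le\kappa r$. Since $F$ carries compact sets to compact sets, $s$ is proper and $D$ is locally compact. Openness of $s$ is inner semicontinuity of $F$. □

The issue is thus whether $D$ is open in $\mathbb R^n$. For an open Lipschitz mapping $s$ of a bounded set $D\subset\mathbb R^n$ into $\mathbb R^n$, let $\mu(x)$ be the number of points in $s^{-1}(x)$. Openness and the area formula [5] give, respectively, that

$$\mu\ \text{is lower semicontinuous and is finite almost everywhere.}\tag{2.2}$$

If the fibers are convex, or merely connected, then $\mu\le1$ almost everywhere and hence everywhere. This justifies the remark about singletons in the Introduction.

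## 3 Finite Values and the Planar Case

We use the theorem of Černavskii and Väisälä [13] in the following form: a proper open continuous mapping with discrete fibers between connected open subsets of $\mathbb R^n$ has nonzero degree.

**Theorem 3.1** (invariance of domain with discrete fibers). *If $D\subset\mathbb R^n$ is locally compact and $s:D\to\mathbb R^n$ is continuous and open with discrete fibers, then $D$ is open in $\mathbb R^n$.*

**Proof.** Suppose $B=D\setminus\operatorname{int}D$ is nonempty. Let $B_j$ consist of the points $b\in B$ whose fiber has no other point at distance less than $1/j$ from $b$. These sets cover $B$, and they are closed in $B$ because $s$ is open. By Baire's theorem there are $j$ and an open ball $O$, centered at some $b\in B$, such that $\operatorname{diam}O<1/j$, $O\cap B\subset B_j$, and $D\cap\overline O$ is compact.

Take an open ball $V$ about $s(b)$ missing $s(D\cap\partial O)$, and put
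$$E=O\cap s^{-1}(V),\qquad A=E\cap B,\qquad A'=s(A).$$
Then $s:E\to V$ is proper and open, hence onto. Each point of $A$ is alone in its fiber within $E$. Thus $s:A\to A'$ is a homeomorphism, and $s$ maps the open subset $E\setminus A$ of $\mathbb R^n$ properly onto $V\setminus A'$.

In Čech cohomology with compact supports and integer coefficients, $s$ induces a mapping from the exact sequence
$$H_c^{n-1}(A')\to H_c^n(V\setminus A')\to H_c^n(V)\to H_c^n(A')$$
to the corresponding sequence for $(E,A)$. It is bijective on the first and fourth terms. It is injective on the second, since $s$ has nonzero degree on every component of $E\setminus A$. By the four lemma it is injective on $H_c^n(V)=\mathbb Z$, so $H_c^n(E)\ne0$.

On the other hand, $E$ is closed in some open set $O'\subset\mathbb R^n$. A component of $O'$ contained in $E$ would be open and closed in $E$. It would therefore map onto $V$ and contain $b$, contrary to $b\notin\operatorname{int}D$. Hence every component of $O'$ meets $O'\setminus E$, and $H_c^n(O'\setminus E)\to H_c^n(O')$ is onto. Exactness gives $H_c^n(E)=0$, a contradiction. □

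**Theorem 3.2** (criterion without convexity). *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be continuous compact-valued near $\bar x$. Suppose that $n\le2$, or that all values near $\bar x$ are finite. Then $F$ is strongly regular at $\bar x$ for every $\bar y\in F(\bar x)$ if and only if (2.1) holds for every $\bar y\in F(\bar x)$.*

**Proof.** Only sufficiency is at issue. The finite-valued case follows from Lemma 2.2 and Theorem 3.1. The case $n=1$ reduces to $n=2$ by taking the product with the identity. For $n=2$, take $s$ from Lemma 2.2 and a closed square $Q\subset U$ centered at $\bar x$. We show that $\mu$ is bounded on $\operatorname{int}Q$.

For almost every horizontal segment $J$ crossing $Q$, the compact set $\Gamma=s^{-1}(J)$ has finite length, by the coarea formula, and includes a finite fiber, by (2.2). We may also assume that it contains no simple triod, since a disjoint family of triods in the plane is countable [9].

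The mapping $s:\Gamma\to J$ is open. Every nonempty open and closed subset of $\Gamma$ therefore maps onto $J$, and by compactness so does every component. Thus there are finitely many components. Each has finite length, so is locally connected, and having no triod it is an arc or a simple closed curve [10].

By openness, $s$ has no local extremum on these curves over the relative interior of $J$. The preimage of that interior consequently consists of arcs, each mapped strictly monotonically onto it. So $\mu$ is a finite constant on the relative interior of $J$.

The same holds for almost every vertical segment, and therefore $\mu$ equals one finite constant almost everywhere in $Q$. By lower semicontinuity, that constant bounds $\mu$ on $\operatorname{int}Q$. □

**Example 3.3** (compactness is needed in the plane). *On the half-plane $D=\{(a,b)\mid b\ge0\}$ define a mapping into $\mathbb C=\mathbb R^2$ by*
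$$s(a,b)=\exp\frac{-1+ia}{b}\quad(b>0),\qquad s(a,0)=0.$$
*Then $F=s^{-1}$ has closed graph and is Pompeiu–Hausdorff continuous on the open unit disk. It satisfies (2.1) at $0$ for every $\bar y\in F(0)$, but is strongly regular for none of them.*

**Detail.** We have $F(0)=\mathbb R\times\{0\}$. For $0<|x|<1$, the set $F(x)$ consists of the points $(b\theta,b)$, where $b=1/\log(1/|x|)$ and $\theta$ runs over the arguments of $x$. This gives continuity. The mapping $s$ is locally Lipschitz, while $F(0)$ is the boundary of $\operatorname{rge}F$. □

## 4 Failure in Higher Dimensions

**Theorem 4.1** (one-dimensional range). *Let $n\ge3$ and $\varepsilon>0$. There is a uniformly continuous compact-valued mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ such that*

(a) *$\emptyset\ne F(x)\subset\mathbb B_\varepsilon(x)$ for every $x$;*

(b) *$\|x-x'\|\le(1+\varepsilon)\|y-y'\|$ whenever $y\in F(x)$ and $y'\in F(x')$;*

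(c) *$\operatorname{rge}F$ is closed and has topological dimension one.*

*In particular, $F$ satisfies (2.1) at every point of its graph, but is nowhere metrically regular, since its range has no interior.*

The inverse of $F$ will be a limit of mappings with a weaker openness property. Call a compact set *thin* if it is covered by countably many smooth embedded hypersurfaces. These may be taken compact and without boundary, since every sufficiently small piece of a hypersurface lies in one of that kind.

**Definition 4.2** (admissible pairs). *A closed set $D\subset\mathbb R^n$ and a Lipschitz mapping $s:\mathbb R^n\to\mathbb R^n$ form an admissible pair if*

(A1) *$y\in D$ and $s(y)=y$ for all $y$ outside a bounded set;*

(A2) *for some thin set $W$, the set $D\setminus W$ is open and $s$ is a smooth local diffeomorphism on it;*

(A3) *$s|_D$ is quasi-open: $x\in\operatorname{int}s(D\cap O)$ whenever $O$ is an open set containing a component of $D\cap s^{-1}(x)$.*

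For such a pair and any closed cube $q$,

$$\text{every component of } D\cap s^{-1}(q)\text{ is mapped onto } q.\tag{4.1}$$

Indeed, a nonempty open and closed subset of this compact set has an image that is open and closed in $q$, and each component is a decreasing intersection of such subsets.

**Proposition 4.3** (refinement). *Let $n\ge3$, let $(D,s)$ be admissible with $\operatorname{Lip}s<L$, and let $0<\delta<1$ and $R>0$. There is an admissible pair $(D',s')$ with $\operatorname{Lip}s'<L$ such that*

(a) *$\sup\|s'-s\|\le\delta$ and $D'\subset D+\delta\mathbb B$;*

(b) *$s(y)\in s'(D'\cap\mathbb B_\delta(y))$ for every $y\in D$;*

(c) *$s'(y)\in\operatorname{int}s'(D'\cap\mathbb B_\delta(y))$ for every $y\in D'$;*

(d) *$D'\cap R\mathbb B$ is covered by finitely many open sets of diameter at most $\delta$, no three of which have a common point.*

**Proof of Theorem 4.1.** Put $L=1+\varepsilon$ and $(D_0,s_0)=(\mathbb R^n,\mathrm{id})$. Obtain $(D_j,s_j)$ from its predecessor by Proposition 4.3 with $R=j$ and $\delta=\delta_j$, where $\delta_1<\min\{1,\varepsilon/2\}$.

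By (c), (A1) and compactness, there is $\rho_j>0$ such that
$$s_j(D_j\cap\mathbb B_{2\delta_j}(y))\supset\mathbb B_{\rho_j}(s_j(y))\quad\text{for all } y\in D_j.\tag{4.2}$$
Choose $\delta_{j+1}\le\delta_j/2$ so small that $4(1+L)\delta_{j+1}\le\rho_j$ and the open sets in (d) cover $(D_j+2\delta_{j+1}\mathbb B)\cap(j-1)\mathbb B$.

The $s_j$ converge uniformly to an $L$-Lipschitz mapping $s$ within $\varepsilon$ of the identity. Let $D$ be the outer limit of the sets $D_j$, which is closed, and put $F(x)=D\cap s^{-1}(x)$. By (a), $D\subset D_j+2\delta_{j+1}\mathbb B$. Repeated use of (b) gives
$$s_j(z)\in s(D\cap\mathbb B_{2\delta_{j+1}}(z))\quad\text{for all } z\in D_j.\tag{4.3}$$
With $j=0$ this shows that $F$ has nonempty values. Assertions (a) and (b) of the theorem follow.

Let $y\in F(x)$ and $\|x'-x\|\le\rho_j/2$. Take $z\in D_j$ within $2\delta_{j+1}$ of $y$. Then $\|s_j(z)-x'\|\le\rho_j$, so (4.2) and (4.3) yield a point of $F(x')$ within $4\delta_j$ of $y$. Thus $F$ is uniformly continuous.

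The covers in (d) show that compact subsets of $D$ have dimension at most one, so $\dim D\le1$. Since $s|_D$ is open and proper, the argument for (4.1) applies to it. Hence $D$ contains nondegenerate continua, and $\dim D=1$. □

**Corollary 4.4** (persistence under perturbation). *Let $F$ be as in Theorem 4.1, and let $G:\mathbb R^n\to\mathbb R^n$ have $\operatorname{Lip}G<1/(1+\varepsilon)$. Then $F+G$ is continuous compact-valued, satisfies the kernel condition throughout its graph, and has a one-dimensional range.*

**Proof.** The mapping $T=\mathrm{id}+G\circ s$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and $F+G=T\circ F$. □

## 5 Flattening along Thin Sets

The construction behind Proposition 4.3 greatly increases the Lipschitz constant, but only near thin sets. The following change of variables compensates for this.

**Lemma 5.1** (flattening). *Let $W\subset\mathbb R^n$ be thin, $n\ge3$, and let $\lambda>1$ and $\eta>0$. There is a smooth diffeomorphism $h$ of $\mathbb R^n$, equal to the identity outside a bounded set, such that*
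$$\operatorname{Lip}h\le\lambda,\qquad\sup\|h-\mathrm{id}\|\le\eta,\qquad\|Dh\|<\eta\ \text{ on } h^{-1}(W).$$

**Proof.** Near a compact two-sided hypersurface in a Riemannian manifold, use normal coordinates $(p,t)$. A *squeeze* is a diffeomorphism $(p,t)\mapsto(p,\theta(t))$, where $\theta(t)=t$ for $|t|\ge r$ and $\theta(t)=\tau t$ for $|t|\le r_0$. If $r$ and $r_0/r$ are small, its displacement and the excess of its Lipschitz constant over 1 can be made as small as desired, uniformly in $\tau\in(0,1)$. Each factor of $h$ below will have these two smallness properties.

Let $\Sigma\subset\mathbb R^n$ be a compact smooth hypersurface without boundary, and let $u$ be a smooth real function. We first make $\nabla(u\circ h)$ small on $h^{-1}(\Sigma)$.

Fix $r,r_0$ for $\Sigma$, and put $v=u|_\Sigma$ and $\gamma=\eta r_0/10$. By Sard's theorem there is a finite set $T$ of regular values of $v$, with gaps at most $\gamma$, whose convex hull contains $v(\Sigma)$. Squeeze $\Sigma$ along $v^{-1}(T)$. Extend this squeeze to $\mathbb R^n$ by interpolating its function $\theta$ with the identity across a fixed collar of $\Sigma$. The extension has Lipschitz constant near 1 if the squeeze is narrow enough. After composing $u$ with it, we may assume that $\|\nabla v\|<\eta$ on $v^{-1}(T')$ for some neighborhood $T'$ of $T$.

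Take the piecewise affine function with values alternately $0$ and $\gamma$ on $T$, and smooth it within $T'$. This gives $\zeta$ with $|\zeta|\le\gamma$ and $|\zeta'|\ge1$ on $v(\Sigma)\setminus T'$. Put $\psi=\eta^{-1}\zeta\circ v$. Let $\chi$ be a cutoff supported in $(-r_0,r_0)$, equal to 1 on $[-r_0/2,r_0/2]$, with $|\chi'|\le3/r_0$. The shear
$$(p,t)\mapsto(p,\,t-\chi(t)\psi(p))$$
is a diffeomorphism carrying the graph $\Sigma'$ of $\psi$ onto $\Sigma$. Follow it by a squeeze along $\Sigma$. As $\tau\to0$, the derivative of the composition on $|t|\le r_0$ tends uniformly to that of the projection onto $\Sigma$. For small $\tau$ the composition therefore has Lipschitz constant near 1.

The transformed function has the value $v(p)$ at $(p,\psi(p))$. The tangent vector to $\Sigma'$ lying over $\xi$ has length at least $\max\{\|\xi\|/2,|d\psi(\xi)|\}$. At every point, either $\|\nabla v\|<\eta$ or $|dv(\xi)|\le\eta|d\psi(\xi)|$ for all $\xi$. The tangential gradient on $\Sigma'$ is thus at most $2\eta$. A final squeeze along $\Sigma'$ makes the normal derivative small as well. Since $\eta$ was arbitrary, the first task is complete.

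Smallness obtained in this way persists under further composition on the right, up to the Lipschitz constant of the new factor. Let $W\subset\bigcup_j\Sigma_j$. For $j=1,2,\dots$, apply the construction successively to the $n$ coordinate functions of the current diffeomorphism and the current preimage of $\Sigma_j$. Keep the product of all Lipschitz constants below $\min\{\lambda,2\}$ and the sum of all displacements below $\eta$.

Round $j$ yields $h_j$ and an open set $O_j\supset\Sigma_j$ with $\|Dh_j\|<\eta/2$ on $h_j^{-1}(O_j)$. Then $\|Dh_i\|<\eta$ on $h_i^{-1}(O_j)$ for all $i\ge j$. Finitely many $O_j$ cover $W$, so some $h_i$ will do. □

## 6 The Refinement Step

We shall discard the part of $D$ near $W$ and replace it by many small cubes joined by tubes. The cubes supply the required values of the mapping, and the tubes make it quasi-open.

Put $I=[-1,1]^n$ and $S=[-1,1]^{n-1}$. If a similarity $\alpha$ maps $S$ into a hyperplane with a chosen unit normal $\nu$, the *stud* on $\alpha(S)$ is the frustum parametrized by
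$$(\xi,t)\mapsto\alpha((1-t/2)\xi)+t\nu/4,\qquad(\xi,t)\in S\times[0,1].$$
Studs on adjacent cubes in the hyperplane have disjoint tops. A *tube* is a PL embedding of the product of an $(n-1)$-cube with $[0,1]$, possibly concatenated with a stud.

Two standard facts will be used. First, since $n\ge3$, finitely many polygonal arcs cannot disconnect a connected open set. The second follows from the regular neighborhood and disc theorems [12, Chapters 3 and 4].

**(T)** *Let $P\subset\mathbb R^n$ be a closed polyhedron. Let $\alpha_0,\alpha_1:S\to\partial P$ be PL embeddings with disjoint images, near which $P$ is a PL $n$-manifold with boundary, and suppose they induce opposite boundary orientations. Let a polygonal arc join $\alpha_0(0)$ to $\alpha_1(0)$ and otherwise miss $P$. Then every neighborhood of the union of the arc and the two images contains a tube that has ends $\alpha_0,\alpha_1$ and otherwise misses $P$.*

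The next lemma lets any number of tubes meet along a common copy of $S$. A *terminal* is a homothetic embedding of $S$ in the relative interior of one of the facets $S\times\{\pm1\}$ of $I$. We call $S\times\{0\}$ the *floor*.

**Lemma 6.1** (sockets). *Given disjoint terminals $\beta_1,\dots,\beta_m$, there are tubes $\tau_{j,S'}:S'\times[0,1]\to I$, indexed by $j\le m$ and the dyadic subcubes $S'\subset S$ of generations $i\ge1$, with the following properties.*

(a) *The point $\tau_{j,S'}(\xi,0)$ is $\beta_j(\xi)$ if $i=1$, and otherwise is $\tau_{j,S''}(\xi,1)$, where $S''$ is the parent of $S'$. Apart from the contacts this forces, the tubes miss one another, $\partial I$, and the floor.*

(b) *A tube of generation $i$ is a copy, scaled by $2^{1-i}$, of one of generation one, and lies within $O(2^{-i})$ of $S'\times\{0\}$.*

(c) *There is a Lipschitz mapping $p:I\to S$ with $p(\tau_{j,S'}(\xi,t))=\xi$ and $p(\xi,0)=\xi$.*

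**Proof.** For $S'$ of generation one, the box $S'\times[-\frac12,\frac12]$ is a homothetic copy of $I$ and inherits $m$ terminals. Erect inward studs on the sets $\beta_j(S')$. Within $(\operatorname{int}S)\times\{\frac12<|y_n|<1\}$, join their tops to the corresponding inherited terminals by disjoint arcs, and thicken these by (T). Let $Y$ be the union of the resulting tubes. Repeating this configuration in all the smaller boxes gives (a) and (b).

On the union of a copy of $Y$ and its children, $p$ is Lipschitz with a constant independent of the copy. If $y,z$ lie in copies that are neither equal nor parent and child, or if one of them lies on the floor, then $\|y-z\|\ge c\max\{|y_n|,|z_n|\}$ for a fixed $c>0$. Also $p(y)=(y_1,\dots,y_{n-1})+O(|y_n|)$. Hence $p$ is Lipschitz on the union of the tubes and the floor. Extend it to $I$ and project onto $S$. □

**Proof of Proposition 4.3.**

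*Step 1: preparation.* Fix $\lambda>1$ with $\lambda^2\operatorname{Lip}s<L$. Add to $W$ the boundaries of finitely many grid cubes of diameter $\delta/2$ that cover $(R+2)\mathbb B$, and put $\Omega=D\setminus W$.

Step 6 will provide a constant $K_0$ depending only on $n$ and $L$. By Lemma 5.1, choose a $\lambda$-Lipschitz diffeomorphism $h_1$ and an open set $N_0\supset W$ such that
$$\lambda K_0\|Dh_1\|\le L/2\quad\text{on } h_1^{-1}(N_0).\tag{6.1}$$
This and the two later changes of variables are each required to move points by less than $\delta/(20(1+L))$. Take a compact polyhedron $N\subset N_0$ with $W\subset\operatorname{int}N$. Then $\Sigma=D\cap\partial N$ is a thin subset of $\Omega$.

We arrange that $s$ is PL with rational data near $\Sigma$. Let $s_m$ interpolate $s$ on the standard triangulation with vertices $m^{-1}\mathbb Z^n$, after rounding the vertex values to $m^{-2}\mathbb Z^n$. Let $\chi$ be a smooth cutoff with compact support in $\Omega$, equal to 1 near $\Sigma$. For large $m$, local inversion of $s$ gives
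$$s+\chi(s_m-s)=s\circ\psi,$$
where $\psi-\mathrm{id}$ is supported in $\Omega$ and tends to zero both uniformly and in Lipschitz constant. Thus $\psi$ is a homeomorphism preserving $D$. Replace $s$ by $s\circ\psi$, keeping $\lambda^2\operatorname{Lip}s<L$. Properties (A1) and (A3) persist. On $\Omega$ the mapping is locally bi-Lipschitz, and it is a local diffeomorphism off a thin set.

Fix $\Lambda=\lceil100\sqrt nL\rceil$ and let $k$ be a large integer. Magnify the domain by $k$ and the target by $k/\Lambda$, keeping the same notation. Until we undo this magnification, distances are taken in the maximum norm, so that $s$ is $\frac1{100}$-Lipschitz. A bound is called *uniform* if it is independent of $k$, and *absolute* if it depends only on $n$.

*Step 2: tiles.* Divide the target into the cubes $q=z+I$, $z\in2\mathbb Z^n$, and write $tq=z+tI$. A *tile over $q$* is a component of $D\cap s^{-1}(q)$. It is *inner* if it lies in $N$, and *outer* otherwise.

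For large $k$, every outer tile $E$ over $q$ has a *chart*: a uniformly bi-Lipschitz branch $\varphi:30q\to\Omega$ of $s^{-1}$ with $\varphi(q)=E$. Write $tE=\varphi(tq)$. For each cube $q'\subset29q$, the set $\varphi(q')$ is a component of $D\cap s^{-1}(q')$.

Call an outer tile $E$ *free* if $9E$ contains an inner tile, and *fixed* otherwise. There are finitely many free tiles, all within a uniform distance of $\Sigma$. Let $H$ be the union of the fixed tiles.

Let $\mathcal C_q$ be the family of components of $D\cap s^{-1}(3q)$ that contain an inner tile over $q$. Each either lies in $N$ or is the image of $3q$ under a chart, so all lie within a uniform distance of $N$. Moreover,
$$C\cap3E=\emptyset\quad\text{when } C\in\mathcal C_q\text{ and } E\text{ is fixed},\tag{6.2}$$
since otherwise $C\subset9E$.

Let $V_q$ consist of the points of $\mathbb Z^n$ within distance 1 of a member of $\mathcal C_q$. Let $R_q\subset V_q$ consist of those within distance 1 of an inner tile over $q$. Join two points of $V_q$ if their distance is at most 2. Because the members of $\mathcal C_q$ are connected, every $v\in V_q$ has a finite graph distance $d_q(v)$ from $R_q$. Since $v\in V_q$ implies $s(v)\in4q$, each $v$ belongs to an absolutely bounded number of these sets.

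*Step 3: cells and gluing.* Put $t_d=1+2^{1-d}$, so that $3=t_0>t_1>\dots>1$. For $v\in V_q$ and $d=d_q(v)$, take a separate copy of $t_dq$, called the *block* $(v,q)$. There are finitely many blocks. Cut each into its *core* $q$, the $2n$ frusta between $q$ and $t_{d+1}q$, and the $2n$ frusta between $t_{d+1}q$ and $t_dq$.

These pieces and the outer tiles are the *cells*. Each cell $c$ has a smooth parametrization $f_c:I\to\mathbb R^n$ of its image in the target, with an absolute Lipschitz bound. For cores and tiles it is a translation. For frusta it has the form $(\xi,r)\mapsto z+t(r)(\xi,\pm1)$, up to the order of coordinates, with $t$ increasing and affine.

The *windows* of a cell are its facets, with two exceptions. In a block, each facet on $\partial(t_dq)$ or $\partial(t_{d+1}q)$ is divided into $3^{n-1}$ equal windows. On a fixed tile, only the facets shared with free tiles are windows. We glue windows having the same image by the following rules.

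(G1) Within a block, glue the common windows of adjacent cells.

(G2) Glue the common facet of adjacent outer tiles if at least one of them is free.

(G3) If $d=d_q(v)>0$, choose a neighbor $v'$ with $d_q(v')=d-1$. Glue the boundary windows of $(v,q)$ to the windows on $\partial(t_dq)$ inside $(v',q)$.

(G4) If $v\in R_q$, choose an inner tile $E$ over $q$ within distance 1 of $v$. Each boundary window of $(v,q)$ is a facet of a grid cube $q'\subset3q$. By (4.1), the component of $D\cap s^{-1}(3q')$ containing $E$ contains a tile $E'$ over $q'$. If $E'$ is inner, then $v\in V_{q'}$, and we glue the window to the core of $(v,q')$. If $E'$ is outer, then $E\subset3E'$, so $E'$ is free, and we glue the window to $E'$.

(G5) If a free tile shares a facet, in its chart, with an inner tile $E'$ over $q'$, choose $v\in R_{q'}$ within distance 1 of $E'$. Glue that facet to the core of $(v,q')$.

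A *junction* is an equivalence class of windows under these gluings. Each consists of one pair from (G1) or (G2), together with windows attached to that pair in at most two steps. A junction involving no tile is called *interior*. It has absolutely bounded size, and the lattice points of its blocks are within distance 4 of one another. The other junctions have uniformly bounded size and lie within a uniform distance of $\Sigma$.

Parametrize each window $w$ of a cell $c$ by a similarity $\alpha_w:S\to\partial I$, in such a way that $f_c\circ\alpha_w$ is the same mapping $f_J$ throughout its junction $J$. This identifies points of different cells. Identify also the points on the common facets of fixed tiles. We claim:

**(O)** *From any point of a cell, with image $x$, an absolutely bounded number of identifications leads to a family of points such that the images of any neighborhoods of them, in their respective cells, together form a neighborhood of $x$.*

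For a point interior to a block, this follows from (G1). For a point of an outer tile, move through the at most $2^n$ tiles containing it in the chart, crossing facets through the point. Either all these tiles are outer and furnish the required family, or (G5) leads to an interior point of a block. Finally, (G3) and (G4) reduce a boundary point of a block to one of these two cases.

*Step 4: placement.* Assign to each cell of a block $(v,q)$ the *site* $v$. Assign to each free tile a lattice point within distance 1 of its center $\varphi(z)$, and to each junction the site of one of its non-fixed cells. Every site is used an absolutely bounded number of times.

For each non-fixed cell $c$ choose a small homothetic copy $\iota_c(I)$ of $I$, its *room*, with outward studs on its windows. For each junction choose another copy of $I$, its *socket*. Place these objects disjointly within distance $\frac13$ of their sites, using positions from an absolute finite list.

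The room of a fixed tile is the tile itself, with $\iota_c=\varphi\circ f_c$. Its studs are transported by the chart into the adjacent free tiles, and studs on different facets meet only at their bases. Let $H^+$ be $H$ together with these studs.

The set $H^+$ is covered by the sets $\frac54E$ with $E$ fixed. The members of $\mathcal C_q$ and the centers of free tiles lie outside every such $\operatorname{int}2E$. As $s$ is $\frac1{100}$-Lipschitz, all sites are at distance at least 70 from $H^+$.

Give each socket one terminal for each window in its junction. Put the terminal on the top or the bottom facet, whichever meets the orientation requirement in (T) for a tube from the stud on that window. Let $P$ be the union of $H^+$, the studded rooms and the sockets.

Each stud top can be joined to its terminal by a path outside $P$ of uniformly bounded diameter. For an interior junction, the cube of radius $9/2$ about its site suffices. For the others, it is enough to follow the individual gluings while avoiding $H^+$, because the remaining obstacles are small disjoint PL balls. In (G2), use the chart image of the segment between the two centers, stopping at the stud top if one tile is fixed. In (G5) and the second case of (G4), use the member of $\mathcal C_{q'}$ or $\mathcal C_q$ containing the inner tile. It is a chart image of a cube, contains the free tile, and avoids $H^+$ by (6.2).

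We now make these choices from finite lists. Near $\Sigma$, the affine pieces of $s$ and their bounding hyperplanes have finitely many linear parts, and all their coefficients are rational with denominators independent of $k$. Hence, up to lattice translations, only finitely many configurations of obstacles and parametrized ends occur in lattice-centered cubes of a given size, and the list does not depend on $k$.

Color the windows so that those of one color have disjoint cubes in which to draw their paths. Treat the windows of interior junctions first, using an absolute number of colors, and then the others, using a uniform number. Color by color, choose polygonal arcs that avoid all earlier arcs, always making the same choice in the same local configuration. By induction on the colors, the list of configurations stays finite.

Call an arc together with its stud top and terminal a *skeleton*. Thicken it by (T), staying within one third of the smaller of 1 and its distance from the other skeletons. Fill the sockets by Lemma 6.1. Again make identical choices in identical configurations.

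The local geometry now comes from a finite list independent of $k$. Beyond a uniform distance from $\Sigma$ only interior junctions occur, and there the list of rooms, tubes and sockets depends on $n$ alone.

*Step 5: the new mapping.* For each window, regard its stud and the tube leading to its terminal as a single tube of generation zero, parametrized by $S\times[0,1]$. It is continued in the socket by tubes of generations $i\ge1$. Let $P_c$ be the compact set formed by the room of $c$, all tubes belonging to its windows, and the corresponding floors. Put $\tilde D=\bigcup_cP_c$.

Let $b_i:S\to[0,1]$ be the function $\prod_{l}(1-\xi_l^2)$, transplanted by homothety to each dyadic cube of generation $i$, and set
$$a_i=\prod_{l=0}^i(b_l/4).$$
These functions have a common Lipschitz bound, $a_{i+1}\le a_i/4$, and $a_i$ is positive exactly on the interiors of the cubes of generation $i$. Define $\pi_c:P_c\to I$ by
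$$\pi_c=\begin{cases}r\,(1-a_0(\xi))\,\alpha_w(\xi)&\text{at }\iota_c(r\alpha_w(\xi)),\ 0\le r\le1,\\[2pt] \big(1-(1-t)a_i(\xi)-t\,a_{i+1}(\xi)\big)\alpha_w(\xi)&\text{at }(\xi,t)\text{ in a tube of } w\text{ of generation } i,\\[2pt] \alpha_w(\xi)&\text{at the point }\xi\text{ of the floor for } w.\end{cases}$$
On cones over facets that are not windows, let $\pi_c=\iota_c^{-1}$. The formulas agree where they overlap, and $\pi_c$ is continuous.

The numbers $a_i(\xi)$ tend to zero and decrease strictly as long as they are positive. Therefore every point of $\operatorname{int}I$ has exactly one preimage. The preimage of $\alpha_w(\xi)$ is its floor point if no $a_i(\xi)$ vanishes. Otherwise, let $i$ be the first index with $a_i(\xi)=0$. The preimage then includes also the curves $\{\xi\}\times[0,1]$ in all tubes of generation at least $i$. These issue from one point and converge to the floor point. When $i=0$, the sets arising from different windows meet on the room. In all cases,

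$$\pi_c\text{ is onto and has connected fibers.}\tag{6.3}$$

Set $\tilde s=f_c\circ\pi_c$ on $P_c$. Different sets $P_c$ meet only on floors, where $\tilde s=f_J$, and at common points of fixed tiles, where $\tilde s=s$. So $\tilde s$ is well defined and continuous, and it equals $s$ on the fixed tiles that have no windows.

Points identified in Step 3 have intersecting fibers under the mappings $\pi_c$. Also, by compactness and surjectivity, $\pi_c$ carries a neighborhood of $\pi_c^{-1}(a)$ onto a neighborhood of $a$ in $I$. Hence (O) and (6.3) show that $\tilde s$ is quasi-open on $\tilde D$. They also show that, for a uniform $K$,
$$\tilde s(y)\in\operatorname{int}\tilde s(\tilde D\cap(y+KI))\quad\text{for all } y\in\tilde D.\tag{6.4}$$

Inside the cones of a room, and inside the tubes, where $a_{i+1}<a_i$, the formulas define local diffeomorphisms wherever they are smooth. The exceptional points lie on floors, on the boundaries and creases of rooms and tubes, or on the creases introduced in Step 1. The pieces involved accumulate only on floors, so they form a thin set. This gives (A2).

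*Step 6: Lipschitz bounds.* Let $s^0$ be defined like $\tilde s$, but with every $a_i$ replaced by zero. Extend it over each whole socket as $f_J\circ p$, using Lemma 6.1(c). It is then continuous on a polyhedron made of rooms, tubes of generation zero and sockets. The bounds on $f_c$ and the finite lists of Step 4 give a uniform bound for $s^0-s$, and for its Lipschitz constant on the part of this polyhedron in any cube $v+2I$, $v\in\mathbb Z^n$.

The difference $\tilde s-s^0$ vanishes on the lateral sides of tubes, on floors, and on facets that are not windows. Its extension by zero outside $\tilde D$ is therefore continuous. It is uniformly Lipschitz on each room and tube, because in generation $i$ the functions $\xi$ and $2^{-i}t$ are uniformly Lipschitz and $a_i\le4^{-i}$. The tubes are locally finite off the floors, so estimating along segments gives the same bound for the extension. Beyond a uniform distance from $\Sigma$, all these bounds are absolute.

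For each $v\in\mathbb Z^n$, extend $\tilde s-s$ from $\tilde D\cap(v+2I)$ to a function $u_v$ on $\mathbb R^n$ with the same supremum and Lipschitz bounds, taking $u_v=0$ if that set is empty. With a periodic smooth partition of unity $\chi_v$ supported in these cubes, extend $\tilde s$ to $\mathbb R^n$ as $s+\sum_v\chi_vu_v$. The pair $(\tilde D,\tilde s)$ is admissible.

Undo the magnification. There are constants $K_0=K_0(n,L)$ and $K_1$, the latter independent of $k$, such that $\sup\|\tilde s-s\|\le K_1/k$ and
$$\operatorname{lip}\tilde s(y)\le\begin{cases}\operatorname{Lip}s&\text{if } d(y,N)>K_1/k,\\ K_0&\text{if } d(y,\Sigma)>K_1/k,\\ K_1&\text{always.}\end{cases}\tag{6.5}$$

*Step 7: conclusion.* Since $K_1$ does not depend on $k$, we can apply Lemma 5.1 to $h_1^{-1}(\Sigma)$ before choosing $k$. It gives a $\lambda$-Lipschitz diffeomorphism $h_2$ and an open set $N_1\supset\Sigma$ such that $h=h_1\circ h_2$ satisfies
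$$K_1\|Dh\|\le L/2\quad\text{on } h^{-1}(N_1).$$
By (6.1), also $K_0\|Dh\|\le L/2$ on $h^{-1}(N_0)$. Take $k$ so large that the closed $K_1/k$-neighborhoods of $N$ and $\Sigma$ lie in $N_0$ and $N_1$, respectively, and put
$$D'=h^{-1}(\tilde D),\qquad s'=\tilde s\circ h.$$
This pair is admissible, and (6.5) gives $\operatorname{Lip}s'\le\max\{\lambda^2\operatorname{Lip}s,\,L/2\}<L$.

It remains to check (a)–(d) for large $k$. The displacement bounds imposed on $\psi,h_1,h_2$ allow us to argue with $(\tilde D,\tilde s)$.

Every $P_c$ lies within $O(1/k)$ of $D$, which gives (a). If $y\in D$ lies in an outer tile, the corresponding cell attains the value $s(y)$ within $O(1/k)$ of $y$. If it lies in an inner tile over $q$, the core of a nearby block $(v,q)$ does so. This gives (b), and (6.4) gives (c).

For (d), recall that $H^+\subset\Omega$ misses the boundaries of the grid cubes chosen in Step 1. Its intersections with those cubes, the studded rooms of non-fixed cells, and the sockets form a finite family of disjoint compact sets. The tubes from stud tops to terminals form a second such family. The two families cover $\tilde D\cap(R+1)\mathbb B$, and for large $k$ their members have diameter at most $\delta/2$. Small open neighborhoods of their preimages under $h$ furnish (d). □

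## 7 Final Remarks

For continuous compact-valued mappings of $\mathbb R^n$ into itself, with the kernel condition imposed throughout $F(\bar x)$, the strict derivative criterion holds without convexity if and only if $n\le2$. In higher dimensions finite-valuedness is a valid substitute for convexity, but it cannot be weakened to finite-valuedness almost everywhere. The mapping in Theorem 4.1 has that property by (2.2), while Theorem 3.2 forces its values to be infinite on a dense set.

From the standpoint of conditioning, the example separates error estimates from solvability. The mapping is strongly subregular at every point of its graph, with modulus at most $1+\varepsilon$. Yet the data for which the generalized equation is solvable form a one-dimensional set, and by Corollary 4.4 small Lipschitz perturbations do not change this.

The construction gives no explicit modulus of continuity for $F$, since the numbers $\rho_j$ in (4.2) come from compactness. We make no claim about mappings that are themselves Hölder or Lipschitz continuous.
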